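\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{conjecture}[theorem]{Conjecture}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbf E}
\newcommand{\pr}{\mathbf{Pr}}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\epsilon}
\newcommand{\Band}{\mathrm{Band}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\VSTAT}{\mathrm{VSTAT}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Near-Optimal Bounds for Learning an Attention Head\\ from Long Contexts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
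\maketitle

\begin{abstract}
An attention head can be learned from a number of sequences that is nearly independent of their length, provided that computation is free. We determine the cost of length for efficient learners. Consider a hard attention head with $D$ parameters that reads a Gaussian query and $L$ Gaussian keys, and outputs the value attached to the best key. The values are random symbols from an alphabet of size $C\le L$. The sample complexity of learning such a head to error $\eps$ is $\widetilde\Theta(D/\eps)$. We give a polynomial-time algorithm that uses $\widetilde O(DL/C+D/\eps)$ sequences and makes no assumption on the attention matrix. We also prove that efficient Statistical Query (SQ) algorithms need sample complexity $\widetilde\Omega(DL/C)$, although the labels are noiseless. These bounds match in all parameters up to logarithmic factors, and the lower bound also holds for softmax heads of small norm. For softmax heads with arbitrarily distributed keys, we show that a linear dependence on $L$ is sufficient, and that a planted clique conjecture rules out any smaller exponent for all polynomial-time algorithms.
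\end{abstract}

\section{Introduction}\label{sec:intro}

An attention head receives an input $x=(q,k_1,\dots,k_L,v_1,\dots,v_L)$, made of a query $q\in\R^m$, keys $k_j\in\R^d$, and values $v_j\in[C]$. It is specified by a matrix $A\in\R^{m\times d}$, which gives token $j$ the score $q^\top Ak_j$. A \emph{hard} head returns
\[
h_A(x)=v_{J_A},\qquad J_A=\arg\max_{j\in[L]}\,q^\top Ak_j .
\]
A \emph{softmax} head returns $v_J$, where $J=j$ with probability $\alpha_j(A)\propto\exp(q^\top Ak_j)$. Its output distribution is thus the usual attention average of the one-hot encoded values. We call $L$ the context length and write $D=md$ for the number of parameters. Throughout, $2\le C\le L$.

The number of parameters does not depend on $L$, and a central message of the statistical theory of transformers is that the sample complexity hardly does either. Edelman, Goel, Kakade and Zhang~\cite{EGKZ22} proved generalization bounds that are logarithmic in $L$. Later work removed this logarithm for bounded weights~\cite{TT24} and obtained tight bounds~\cite{YSL26}. These results are a standard explanation of why attention suits long inputs.

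\paragraph{Learning Attention Efficiently.}
The above guarantees concern empirical risk minimization, which is a non-convex problem even for one head. They leave open what an efficient learner can achieve. The known polynomial-time guarantee for learning attention from random examples~\cite{CL24} uses polynomially many samples in $L$, and it requires non-degenerate weights. We therefore ask:
\begin{center}
\emph{Can an attention head be learned in polynomial time from a number of sequences\\ that is nearly independent of their length? If not, how many are needed?}
\end{center}
We answer the first question in the negative, for SQ algorithms unconditionally and for all algorithms under a planted clique conjecture. For Gaussian inputs, our algorithm and SQ lower bound answer the second up to logarithmic factors.

Our starting point is a result on a different problem. Diakonikolas, Diakonikolas, Kane, Wang and Zarifis~\cite{DDKWZ23} studied Gaussian halfspaces of small mass $p$ under random label noise. They found that the sample complexity scales as $1/p$, whereas for efficient SQ algorithms it scales as $1/p^2$. An attention head creates this situation by itself. Roughly speaking, a token is selected when its key falls in a halfspace of mass $p=1/L$. A binary label agrees with the value of that token, but also with a random half of the other values. A sequence therefore resembles $L$ noisy examples of a very biased halfspace. This suggests that the gap between $1/p$ and $1/p^2$ tokens should reappear as a gap between $1$ and $L$ sequences.

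\subsection{Our Results}\label{ssec:results}

Our main results concern the following problem.

\begin{definition}[Learning a Gaussian Attention Head]\label{def:problem}
An input is \emph{Gaussian} if $q\sim\mathcal N(0,I_m)$, each $k_j\sim\mathcal N(0,I_d)$, each $v_j$ is uniform on $[C]$, and all of these are independent. Given $\eps\in(0,1/2)$ and independent examples $(x,y)$ with $x$ Gaussian and $y=h_A(x)$ for an unknown $A\ne0$, the learner must find $h$ with $\pr[h(x)\neq y]\le\eps$.
\end{definition}

With unlimited computation, the sample complexity is $\widetilde\Theta(D/\eps)$ (Proposition~\ref{prop:info}). Our algorithm pays one additional term.

\begin{theorem}[Main Algorithmic Result]\label{thm:main}
There is an algorithm for the problem of Definition~\ref{def:problem} that draws
\[
N=\Big(\frac{DL}{C}+\frac D\eps\Big)\,\mathrm{polylog}(L/\eps)
\]
examples and runs in time $\mathrm{poly}(D,L,1/\eps)$. For every $A\neq0$, with probability at least $9/10$ it returns a matrix $B$ with $\pr[h_B(x)\ne y]\le\pr[J_B\ne J_A]\le\eps$.
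\end{theorem}

The theorem places no condition on the rank or the singular values of $A$. Moreover, the two terms add: the cost of the context length is paid once, and further accuracy comes at the statistically optimal rate.

\paragraph{The SQ Model.}
An SQ algorithm~\cite{Kea98} sees the data only through approximate expectations. We use the oracle of~\cite{FGRVX17}, whose accuracy is that of an average over $n$ samples.

\begin{definition}[VSTAT Oracle]
Given a function $f(x,y)\in[0,1]$ with mean $F$, the oracle $\VSTAT(n)$ may return any number within $\max\{1/n,\sqrt{F(1-F)/n}\}$ of $F$.
\end{definition}

\begin{theorem}[SQ Lower Bound]\label{thm:sq}
There is a constant $c>0$ for which the following holds. Let $L\ge100$ and $\log(DL)\le s\le cd/\log^2L$. Fix $\beta>0$ and let $A$ have independent $\mathcal N(0,\beta^2/D)$ entries. Let Gaussian inputs be labeled by the hard head or by the softmax head with matrix $A$. Suppose that an algorithm makes at most $e^s/200$ queries to
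\[
\VSTAT\Big(\frac{c\,DL}{C\,s^2\log^2L}\Big).
\]
Then, for some valid answers, its hypothesis satisfies $\E\,\pr[h(x)=y]\le 1/C+1/\sqrt L+1/50$. The expectation is over $A$ and the coins of the algorithm.
\end{theorem}

Take $s=\log^2(DL)$, which is allowed once $d\ge\log^4(DL)/c$. Then an algorithm with polynomially many queries needs sample complexity $\widetilde\Omega(DL/C)$ just to improve substantially on guessing. For binary classification with $D=\mathrm{polylog}(L)$, polylogarithmically many sequences determine the head, yet efficient SQ algorithms need $\widetilde\Omega(L)$. The gap shrinks in proportion to the size of the output alphabet and closes at $C\approx L$.

The bound is inherited by richer parametrizations. For example, it applies to tokens $z_j\sim\mathcal N(0,I_{d+1})$ with label $\mathrm{sign}(w\cdot z_J)$: take the first $d$ coordinates as the key and the sign of the last as the value. For softmax heads, $\beta=O(\sqrt{\log L})$ already makes the labels highly predictable (Remark~\ref{rem:soft}). Hence the barrier is present in the small-norm regime of the generalization bounds.

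Our last result drops both Gaussianity and the SQ restriction. Call an instance \emph{$(\beta,R)$-bounded} if $(q,k_1,\dots,k_L)$ has an arbitrary joint law with $\|q\|\|k_j\|\le R$, the values are uniform and independent of each other and of $(q,k_1,\dots,k_L)$, and the label comes from a softmax head with $\|A\|_F\le\beta$. We use the $k$-partite bipartite planted clique conjecture of Brennan and Bresler.

\begin{conjecture}[\cite{BB20}]\label{conj}
Consider a uniformly random matrix in $\{\pm1\}^{M\times d}$ whose rows are divided into $n$ known blocks of equal size. In the planted version, one random row of each block is set to $+1$ on a common random set of $t$ columns. If $M$ and $d$ are polynomially related, $n=o(\sqrt M)$ and $t=o(\sqrt d)$, then no randomized polynomial-time test distinguishes the two versions with error probabilities summing to at most $1/3$.
\end{conjecture}

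\begin{theorem}[Arbitrary Keys]\label{thm:general}
On $(\beta,R)$-bounded instances:
\begin{enumerate}
\item[(a)] A polynomial-time algorithm achieves expected excess log-loss $\eps$ from $O(\beta^2R^2L/(C\eps^2))$ examples.
\item[(b)] Assume Conjecture~\ref{conj}, let $C=2$, and fix any constants $r,c>0$. No polynomial-time algorithm uses $(2D\beta R)^rL^{1-c}$ examples and returns, with probability $9/10$, an efficiently computable predictor with excess log-loss at most $1/100$.
\end{enumerate}
\end{theorem}

\subsection{Our Techniques}\label{ssec:techniques}

\paragraph{Upper Bound.}
If the selected position $J_A$ were observed, learning would be a convex problem. The label provides an unbiased estimate of its indicator vector, with total variance about $L/C$. This explains the first term of Theorem~\ref{thm:main}. Used naively, however, the estimate multiplies $L/C$ by $1/\eps^2$.

We avoid this by following the plan of~\cite{DDKWZ23}: we run a subgradient method on the sphere, compute subgradients from a thin band, and maintain a geometrically decreasing bound $\rho$ on the distance to the target. Our band consists of the tokens whose current score is close to the maximum. For most sequences it contains one token and contributes no variance.

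A new difficulty arises when $A$ is close to rank one. A fraction $\rho$ of the queries then has $\|A^\top q\|\lesssim\rho$, and on these queries the current matrix does not narrow down the selected token. We cannot discard them, because they may be the only source of information about the left singular vector of $A$. Keeping all their tokens would cost $DL/(C\eps)$ samples. We show that the other queries determine $A$ to accuracy much better than $\rho$, up to scaling and a rank-one term with a known right factor. This places $A^\top q$ near a known three-dimensional subspace, and only polylogarithmically many tokens can win for directions in such a subspace.

\paragraph{SQ Lower Bound.}
The lower bound of~\cite{DDKWZ23} rests on a Hermite estimate: two halfspaces of mass $p$ in nearly orthogonal directions have covariance about $p^2$ times the cosine of their angle. We prove the analogous estimate for the event that a given token is selected (Lemma~\ref{lem:corr}). Summing over tokens gives the factor $1/L$.

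A pairwise correlation argument would lose a polynomial factor in the dimension, as it does in~\cite{DDKWZ23}. We recover the full factor $D=md$ in two steps. Averaging the signed correlation over a large set of directions gives the factor $d$. For the factor $m$, we observe that one example sees only one linear combination of the $m$ rows of $A$. By superadditivity of relative entropy, it therefore sees only a $1/m$ fraction of any information about $A$.

\subsection{Related and Prior Work}\label{ssec:related}

The closest algorithmic work is that of Chen and Li~\cite{CL24}. They learn multi-head softmax layers from their full matrix output under non-degeneracy conditions, and ask which conditions are needed even for one head. Their lower bounds concern the number of heads and use two tokens. Their model includes unknown value matrices, so it is incomparable to ours. Learning attention from chosen inputs is studied in~\cite{BSHK26}.

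The case $m=1$ of our problem is a classification counterpart of single-location regression~\cite{MBBB25}, in the maximum-correlation form of~\cite{DMBLZ25}. The sharp asymptotic analyses of such models~\cite{DMBLZ25,TCDKZ25} keep the length bounded while the dimension grows. We are not aware of an earlier information-computation gap in the context length that is matched by an algorithm.

Besides~\cite{DDKWZ23}, we build on several known ideas. Blum and Kalai~\cite{BK98} viewed a labeled bag of instances as a set of noisy labeled instances. Unbiased correction of noisy labels~\cite{NDRT13}, convex surrogates for generalized linear models~\cite{KKKS11}, and localization~\cite{ABL17} are standard tools. Average correlation was introduced in~\cite{FGRVX17}, and the square-root view of VSTAT is from~\cite{Fel17}. Concentration of a fixed query over a random hidden direction was used in~\cite{DKRS23}.

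\subsection{Preliminaries}\label{ssec:prelims}

Logarithms are natural. The notation $\|\cdot\|$ and $\ip\cdot\cdot$ is Euclidean for vectors and Frobenius for matrices, and $\bar z=z/\|z\|$. We write $\lesssim$ for an inequality up to an absolute constant, and $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hide powers of $\log(DL/\eps)$. Let $\mu$ be the expected maximum of $L$ independent standard Gaussians, so that $1/\sqrt\pi\le\mu\le\sqrt{2\log L}$. The following standard estimates are proved in Appendix~\ref{app:facts}.

\begin{fact}\label{fact:gauss}
For a Gaussian input, a matrix $\Gamma$ with $\|\Gamma\|=1$, and $t>0$:
\begin{enumerate}
\item[(i)] $\pr[\|\Gamma^\top q\|>t]\le2e^{-t^2/4}$. The same bound holds for $\|q\|/\sqrt m$ and $\|k_j\|/\sqrt d$.
\item[(ii)] $\pr[\|\Gamma^\top q\|\le t]\le2t$.
\item[(iii)] If $J,J'$ are arbitrary random indices and $\pr[\mathcal F]\le\xi\le1$, then $\|\E[\one_{\mathcal F}\,q(k_J-k_{J'})^\top]\|\lesssim\xi\log(2L/\xi)$.
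\end{enumerate}
\end{fact}

We also use two forms of Gaussian hypercontractivity~\cite{OD14}. First, a polynomial $X$ of degree at most four in Gaussian variables satisfies $\E X^2\lesssim(\E|X|)^2$. Second, if $g,g'$ are $r$-correlated standard Gaussian vectors with $r\in[0,1]$, then $\E[f(g)f(g')]\le(\E|f(g)|^{1+r})^{2/(1+r)}$.

\section{Efficiently Learning Gaussian Attention Heads}\label{sec:alg}

This section proves Theorem~\ref{thm:main}. Hard heads are scale invariant, so assume that $\|A\|=1$. The current iterate is a unit matrix $B$, and we write $a=A^\top q$ and $b=B^\top q$. Since $\E[k_{J_A}\mid q]=\mu\bar a$, the update direction
\[
G(B):=\E\big[q(k_{J_A}-k_{J_B})^\top\big]\quad\text{equals}\quad\mu\,\E\big[q(\bar a-\bar b)^\top\big].
\]
For a matrix $\Gamma$, let $\Gamma^\perp=\Gamma-\ip\Gamma BB$.

Set $\ell=K\log(2L/\eps)$ for a sufficiently large absolute constant $K$. The constants hidden by $\lesssim$ do not depend on $K$. We call an event \emph{negligible} if it has probability $O(Le^{-\ell/4})$, which is at most $(\eps\ell^{-100})^2$. A \emph{valid radius} for $B$ is a number $\rho\in[\eps\ell^{-5},\sqrt2]$ with $\|A-B\|\le\rho$. The constant $c_0\in(0,1)$ in Algorithm~\ref{alg:main} comes from Lemma~\ref{lem:progress}.

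\begin{algorithm}[h]
\caption{Main Algorithm}\label{alg:main}
\begin{algorithmic}[1]
\State Obtain $B$ from Lemma~\ref{lem:init}; \ $\rho\gets\sqrt2$; \ $\eta\gets c_0\ell^{-10}$
\While{$\rho>\eps\ell^{-4}$}
\State From fresh examples, compute the estimate $\widehat G$ of Lemma~\ref{lem:grad} for $B$ and $\rho$
\State $B\gets(B+\eta\widehat G^\perp)/\|B+\eta\widehat G^\perp\|$; \ $\rho\gets(1-c_0\eta/4)\rho$
\EndWhile
\State \Return $B$
\end{algorithmic}
\end{algorithm}

\subsection{Initialization Procedure}

All our estimators use the observable weights
\[
\omega_j=\frac{C\,\one\{v_j=y\}-1}{C-1}.
\]
Condition on the query, the keys, and the selected position $J$. Then $\omega_J=1$. The other values are independent and uniform even given $v_J$, so
\begin{equation}\label{eq:omega}
\E\,\omega_j=\one\{j=J\},\qquad \E\,\omega_i\omega_j=0\ \ (i\ne j),\qquad \sum_j\E\,\omega_j^2=1+\frac{L-1}{C-1}\le\frac{3L}C .
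\end{equation}

\begin{lemma}[Initialization]\label{lem:init}
From $O(\ell L/C)$ examples one can compute a unit matrix $B$ such that $\|A-B\|\le\sqrt2$ with probability $0.99$.
\end{lemma}
\begin{proof}
Let $B$ be the normalized empirical mean of $Y=\sum_j\omega_jqk_j^\top$. By~\eqref{eq:omega} and Fact~\ref{fact:gauss}(ii), $\ip YA$ has mean $\mu\E\|a\|\gtrsim1$ and second moment $O(\log L+L/C)$. Chebyshev's inequality gives $\ip BA>0$ with probability $0.99$.
\end{proof}

\subsection{Structural Lemmas}

For a unit vector $e$ and $\gamma\ge0$, define $\Band(e,\gamma)=\{j:e\cdot k_j\ge\max_ie\cdot k_i-\gamma\}$.

\begin{lemma}[Bands]\label{lem:band}
Fix unit vectors $e,e'$. Then $\E|\Band(e,\gamma)|\le\exp(\gamma\mu)$. Outside a negligible event, the maximizer of $e'\cdot k_j$ belongs to $\Band(e,2\sqrt\ell\,\|e-e'\|)$.
\end{lemma}
\begin{proof}
Let $\varphi,\Phi$ be the Gaussian density and distribution function, and let $M$ be the maximum of $L$ independent standard Gaussians. Then
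\[
\E|\Band(e,\gamma)|=L\int\varphi(t)\Phi(t+\gamma)^{L-1}dt=L\int\varphi(t-\gamma)\Phi(t)^{L-1}dt=\E\exp(\gamma M-\gamma^2/2).
\]
The maximum is $1$-Lipschitz, so Gaussian concentration bounds this by $\exp(\gamma\mu)$. The second claim holds whenever $|(e-e')\cdot k_j|\le\sqrt\ell\,\|e-e'\|$ for all $j$, which fails with probability at most $2L\exp(-\ell/2)$.
\end{proof}

Given a valid radius $\rho$, put $\tau=\rho\ell^2$. We call the query \emph{large} if $\|b\|\ge\tau$ and \emph{small} otherwise. Let $S_B=\Band(\bar b,4\rho\ell/\|b\|)$.

\begin{lemma}\label{lem:close}
If $\rho$ is valid, then $J_A\in S_B$ outside a negligible event, and
\[
\pr[q\text{ small}]\le2\rho\ell^2,\qquad \E\big[(|S_B|-1)\one\{q\text{ large}\}\big]\lesssim\rho\ell^3 .
\]
Consequently, $\pr[J_A\ne J_B]\lesssim\rho\ell^3$ and $\|G(B)\|\le\rho\ell^5$.
\end{lemma}
\begin{proof}
Outside a negligible event, $\|\bar a-\bar b\|\le2\|a-b\|/\|b\|\le2\rho\sqrt\ell/\|b\|$. Lemma~\ref{lem:band}, applied conditionally on $q$, then gives $J_A\in S_B$. The bound on small queries is Fact~\ref{fact:gauss}(ii). For large $q$ we have $4\rho\ell\mu/\|b\|\le\tau/\|b\|\le1$, so $\E[|S_B|-1\mid q]\le2\tau/\|b\|$. Moreover,
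\[
\E\Big[\frac{\tau}{\|b\|}\one\{q\text{ large}\}\Big]\le\int_0^1\min\{1,2\tau/t\}\,dt\lesssim\tau\ell .
\]
If $J_A\neq J_B$, then $q$ is small, or $J_A\notin S_B$, or $q$ is large and $|S_B|\ge2$. This bounds $\pr[J_A\ne J_B]$. Fact~\ref{fact:gauss}(iii) now gives $\|G(B)\|\lesssim\rho\ell^4$.
\end{proof}

We next describe which changes of $B$ rotate the vector $b$. For a matrix $\Gamma$, write $z=\Gamma^\top q$ and define
\[
T_B(\Gamma)=\E\big[q\,(\|b\|^2z-(b\cdot z)b)^\top\big],\qquad
Q_B(\Gamma)=\ip\Gamma{T_B(\Gamma)}=\E\big[\|b\|^2\|z\|^2-(b\cdot z)^2\big].
\]

\begin{lemma}\label{lem:wick}
Let $u$ be a top right singular vector of the unit matrix $B$. For every $\Gamma$,
\[
Q_B(\Gamma)\ge\tfrac12\|\Gamma^\perp(I-uu^\top)\|^2
\qquad\text{and}\qquad
Q_B(\Gamma)+Q_{B^\top}(\Gamma^\top)\ge2\|\Gamma^\perp\|^2 ,
\]
where $Q_{B^\top}$ is defined using a standard Gaussian vector in $\R^d$.
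\end{lemma}
\begin{proof}
The identity $\E[(q^\top Mq)qq^\top]=\tr(M)I+M+M^\top$ gives
\begin{equation}\label{eq:T}
T_B(\Gamma)=\Gamma+2BB^\top\Gamma-\ip B\Gamma B-B\Gamma^\top B-\Gamma B^\top B .
\end{equation}
Adding a multiple of $B$ to $\Gamma$ changes neither quadratic form, so assume $\Gamma=\Gamma^\perp$. Since $\tr((\Gamma^\top B)^2)\le\|B^\top\Gamma\|^2$, we obtain
\[
Q_B(\Gamma)\ge\|\Gamma\|^2+\|B^\top\Gamma\|^2-\|\Gamma B^\top\|^2 .
\]
Transposing both matrices exchanges the last two norms, which proves the second claim. For the first, the right side is at least $\tr(\Gamma(I-B^\top B)\Gamma^\top)$. The eigenvalues of $B^\top B$ sum to one, so $I-B^\top B\succeq\frac12(I-uu^\top)$.
\end{proof}

\begin{lemma}[Correlation with the Target]\label{lem:progress}
There is an absolute constant $c_0>0$ such that $\ip{G(B)^\perp}A\ge c_0\|A-B\|^2$ for all unit matrices with $\ip AB\ge0$.
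\end{lemma}
\begin{proof}
We have $\ip{G(B)}B=\mu\E[b\cdot\bar a-\|b\|]\le0$. Hence $\ip{G(B)^\perp}A\ge\ip{G(B)}A=\mu\Psi$, where
\[
\Psi=\E\big[\|a\|-a\cdot\bar b\big]=\sqrt{\pi/2}\;\E\big[|q^\top Ak_1|-(q^\top Ak_1)\,\mathrm{sign}(q^\top Bk_1)\big].
\]
The second expression shows that $\Psi$ is unchanged if we transpose both $A$ and $B$. By Lemma~\ref{lem:wick}, we may therefore assume that $Q_B(A)\ge\|A^\perp\|^2=1-\ip AB^2\ge\|A-B\|^2/2$.

Let $X=\|a\|^2\|b\|^2-(a\cdot b)^2\geq 0$, so that $\E X=Q_B(A)$. The inequality $1-\cos\theta\ge\frac12\sin^2\theta$ and Cauchy--Schwarz give
\[
2\Psi\ge\E\frac{X}{\|a\|\|b\|^2}\ge\frac{(\E\sqrt X)^2}{\E[\|a\|\|b\|^2]}\gtrsim(\E\sqrt X)^2 .
\]
By H\"older's inequality, $(\E X)^3\le(\E\sqrt X)^2\,\E X^2$. Since $X$ has degree four, $\E X^2\lesssim(\E X)^2$. Thus $(\E\sqrt X)^2\gtrsim\E X$, and the lemma follows.
\end{proof}

\subsection{Localized Gradient Estimates}

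A \emph{shortlist} is a set $S\subseteq[L]$ that contains $J_B$ and depends only on the query and the keys. Let $\mathcal E$ be the event that $\|q\|^2\le m\ell$, $\|b\|^2\le\ell$, and $\|k_j\|^2\le d\ell$ for all $j$. Its complement is negligible. Define
\[
Y_S=\one_{\mathcal E}\sum_{j\in S}\omega_j\,q(k_j-k_{J_B})^\top .
\]
The term $j=J_B$ vanishes and $|\omega_j|\le1$. Writing $k=(k_1,\dots,k_L)$, we get from~\eqref{eq:omega} that
\begin{align}
\E[Y_S\mid q,k]&=\one_{\mathcal E}\one\{J_A\in S\}\,q(k_{J_A}-k_{J_B})^\top,\label{eq:mean}\\
\E[\|Y_S\|^2\mid q,k]&\le4D\ell^2\min\{|S|-1,\ 3L/C\}.\label{eq:var}
\end{align}
For large queries, $S_B$ is a good shortlist. The next lemma uses the large queries to prepare one for the small queries.

\begin{lemma}[Learning All but One Column]\label{lem:plane}
Let $\rho\le\ell^{-9}$ be valid, and let $u$ be a top right singular vector of $B$. From $D\ell^{O(1)}/\rho$ examples one can compute in polynomial time a matrix $\Delta'$ such that, with probability $1-\ell^{-20}$,
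\[
A=\lambda B+\Delta'+wu^\top+\Xi\qquad\text{for some }\lambda\in\R,\ w\in\R^m,\ \|\Xi\|\le3\rho\ell^{-4}.
\]
\end{lemma}
\begin{proof}
Let $\Delta=A-B$ and $\delta=\Delta^\top q$. We use the statistic $Z=\mu^{-1}\|b\|^3\one\{q\text{ large}\}Y_{S_B}$. By~\eqref{eq:var} and Lemma~\ref{lem:close}, $\E\|Z\|^2\lesssim D\rho\ell^8$.

We claim that $\E Z$ is close to $T_B(\Delta)$. Fix a unit matrix $\Gamma$ and let $z=\Gamma^\top q$. The indicators in~\eqref{eq:mean} equal one outside a negligible event. By Cauchy--Schwarz, removing them changes $\ip\Gamma{\E Z}$ by $O(\eps\ell^{-99})$. Therefore
\[
\ip\Gamma{\E Z}=\E\big[\one\{q\text{ large}\}\,\|b\|^3\,z\cdot(\bar a-\bar b)\big]+O(\eps\ell^{-99}).
\]
We also have the pointwise bound
\[
\big\|\,\|b\|^3(\bar a-\bar b)-(\|b\|^2\delta-(b\cdot\delta)b)\big\|\lesssim\|b\|\|\delta\|^2 .
\]
For $\|\delta\|\le\|b\|/2$ this is the Taylor expansion of the normalization map at $b$. Otherwise it follows from the triangle inequality. On small queries, $\|\,\|b\|^2\delta-(b\cdot\delta)b\|\le\tau^2\|\delta\|$. Combining these estimates,
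\[
|\ip\Gamma{\E Z-T_B(\Delta)}|\lesssim\E[\|b\|\|\delta\|^2\|z\|]+\tau^2\E[\|\delta\|\|z\|]+\eps\ell^{-99}\lesssim\rho^2+\rho^3\ell^4+\eps\ell^{-99}\lesssim\rho\ell^{-9}.
\]
By Chebyshev's inequality, the mean $\widehat Z$ of $D\ell^{O(1)}/\rho$ copies of $Z$ satisfies $\|\widehat Z-T_B(\Delta)\|\le\rho\ell^{-8}$ with probability $1-\ell^{-20}$.

Let $\Delta'$ minimize $\|\widehat Z-T_B(\Delta')\|$ subject to $\|\Delta'\|\le\rho$. By~\eqref{eq:T}, this is an explicit convex least-squares problem, and $\Delta$ is feasible. Now put $\Gamma=\Delta-\Delta'$. Then $\|\Gamma\|\le2\rho$ and $\|T_B(\Gamma)\|\le2\rho\ell^{-8}$, so $Q_B(\Gamma)\le4\rho^2\ell^{-8}$. Take $\lambda=1+\ip\Gamma B$, $w=\Gamma^\perp u$, and $\Xi=\Gamma^\perp(I-uu^\top)$. Lemma~\ref{lem:wick} gives $\|\Xi\|^2\le8\rho^2\ell^{-8}$.
\end{proof}

\begin{lemma}[Gradient Estimate]\label{lem:grad}
Let $\rho$ be valid. From $D(L/C+1/\rho)\ell^{O(1)}$ examples one can compute in polynomial time a matrix $\widehat G$ such that $\|\widehat G-G(B)\|\le c_0\rho/4$ with probability $1-2\ell^{-20}$.
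\end{lemma}
\begin{proof}
We take $\widehat G$ to be an empirical mean of $Y_S$. It suffices to find a shortlist with
\begin{equation}\label{eq:goal}
\pr[J_A\notin S]\lesssim\rho\ell^{-5/2}\qquad\text{and}\qquad\E\|Y_S\|^2\le\rho^2D(L/C+1/\rho)\ell^{O(1)} .
\end{equation}
Indeed, by~\eqref{eq:mean} and Fact~\ref{fact:gauss}(iii) the bias is then $O(\rho\ell^{-3/2})$. By Chebyshev's inequality, the sampling error is at most $\rho/\ell$ with probability $1-\ell^{-20}$.

If $\rho>\ell^{-9}$, then $S=[L]$ satisfies~\eqref{eq:goal} by~\eqref{eq:var}. Otherwise, apply Lemma~\ref{lem:plane} to separate examples and assume that it succeeds. For large $q$, let $S=S_B$. For small $q$, let $V=\mathrm{span}(b,\Delta'^\top q,u)$, choose a $1/(4\ell)$-net $\mathcal V$ of the unit sphere of $V$ with $O(\ell^2)$ points, and let
\[
S=\{J_B\}\cup\bigcup_{e\in\mathcal V}\Band(e,\ell^{-1/2}).
\]
The net depends on the example only through $q$, so each band has expected size at most $\exp(\mu/\sqrt\ell)\le3$. Lemma~\ref{lem:close} gives $\E[|S|-1]\lesssim\rho\ell^3+\rho\ell^2\cdot\ell^2$. With~\eqref{eq:var}, this proves the second part of~\eqref{eq:goal}.

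For the first part, Lemma~\ref{lem:close} handles large queries. For small queries, the distance from $a$ to $V$ is at most $\|\Xi^\top q\|$, which is at most $3\rho\ell^{-7/2}$ outside a negligible event. Except with probability $O(\rho\ell^{-5/2})$, we also have $\|a\|\ge24\rho\ell^{-5/2}$. In that case $\bar a$ is within $1/(8\ell)$ of $V$. It is therefore within $1/(4\ell)$ of a unit vector of $V$, and within $1/(2\ell)$ of some $e\in\mathcal V$. By Lemma~\ref{lem:band}, $J_A\in\Band(e,\ell^{-1/2})$ outside a negligible event.
\end{proof}

\subsection{Optimization}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Algorithm~\ref{alg:main} performs $O(\ell^{11})$ iterations and always has $\rho\ge\eps\ell^{-5}$. By Lemmas~\ref{lem:init} and~\ref{lem:grad}, it has the stated sample size and running time. We show by induction that $\rho$ remains valid as long as all estimates succeed. By a union bound, they all do with probability at least $9/10$.

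Lemma~\ref{lem:init} is the base case. Suppose that $\rho$ is valid for $B$, so that $\ip AB\ge0$, and write $G=G(B)$. Lemmas~\ref{lem:close} and~\ref{lem:progress} give
\[
\|B+\eta G^\perp-A\|^2\le(1-2c_0\eta)\|B-A\|^2+\eta^2\ell^{10}\rho^2\le(1-c_0\eta)\rho^2 .
\]
Replacing $G$ by $\widehat G$, we obtain
\[
\|B+\eta\widehat G^\perp-A\|\le(1-c_0\eta/2)\rho+c_0\eta\rho/4=(1-c_0\eta/4)\rho .
\]
The matrix $B+\eta\widehat G^\perp$ has norm at least one. Normalizing it is therefore a projection onto the unit ball, which cannot increase the distance to $A$. This completes the induction. At termination $\rho\le\eps\ell^{-4}$, and Lemma~\ref{lem:close} gives $\pr[J_A\ne J_B]=O(\eps/\ell)\le\eps$.
\end{proof}

\section{SQ Lower Bound for Learning Gaussian Attention Heads}\label{sec:sq}

We now prove Theorem~\ref{thm:sq}, and assume its conditions on $L$ and $s$ throughout. We first fix the query. Let $\psi$ map $\R^L$ to the probability simplex, and be either the indicator of the largest coordinate or the softmax at a fixed temperature. For a unit vector $u\in\R^d$, let $\alpha(u)=\psi(u\cdot k_1,\dots,u\cdot k_L)$. By rotational invariance, we can define a function $\kappa$ by
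\[
\kappa(u\cdot u')=L\,\E[\alpha(u)\cdot\alpha(u')]-1 .
\]
The following lemma plays the role of the correlation bound for biased halfspaces in~\cite{DDKWZ23}.

\begin{lemma}[Correlation Bound]\label{lem:corr}
There is $c_1\in[0,e^2\log L]$ such that, for all $r\in[-1,1]$,
\[
\kappa(r)\le c_1r+e^2r^2\log^2L+L\,\one\{|r|>1/\log L\}.
\]
Moreover, $\kappa(r)\le e^2$ for $|r|\le1/\log L$.
\end{lemma}
\begin{proof}
The score vectors $g,g'$ of $u,u'$ are $r$-correlated standard Gaussians, where $r=u\cdot u'$. By symmetry, $\E\psi_j(g)=1/L$. Expanding each $\psi_j$ in Hermite polynomials therefore gives $\kappa(r)=\sum_{i\ge1}c_ir^i$, with $c_i\ge0$ and $\sum_ic_i=\kappa(1)\le L$.

For $r\ge0$, hypercontractivity and $0\le\psi_j\le1$ give $\E[\psi_j(g)\psi_j(g')]\le L^{-2/(1+r)}$. Hence $\kappa(r)\le L^{2r}$. At $r_0=1/\log L$, this reads $\sum_ic_ir_0^i\le e^2$. The last claim and the bound on $c_1$ follow. Finally, the terms with $i\ge2$ sum to at most $e^2(r/r_0)^2$ when $|r|\le r_0$, and to at most $L$ always.
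\end{proof}

Let $P_u$ be the law of the keys, the values and $y=v_J$ when $J\sim\alpha(u)$. Let $P_0$ be the corresponding law when $J$ is uniform and independent of the input. We write $Pf$ for the expectation of $f$ under $P$. Under $P_0$, the best prediction is the most frequent value. The variances of the $C$ frequencies sum to at most $1/L$, so every $h$ satisfies
\begin{equation}\label{eq:baseline}
P_0[h=y]\le1/C+1/\sqrt L .
\end{equation}
Set $\sigma^2=K_1Cs\log^2L/(dL)$, where $K_1$ is a large absolute constant that does not depend on $c$.

\begin{lemma}[One Hidden Direction]\label{lem:direction}
Let $f$ take values in $[0,1]$, and let $u$ be uniform on the sphere. Then $|\sqrt{P_uf}-\sqrt{P_0f}|\le\sigma$ with probability at least $1-2e^{-2s}$.
\end{lemma}
\begin{proof}
Let $I=\{j:v_j=y\}$. The density of $P_u$ with respect to $P_0$ is $1+R_u$, where
\[
R_u=\frac L{|I|}\sum_{j\in I}\Big(\alpha_j(u)-\frac1L\Big).
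\]
Under $P_0$, the set $I$ is independent of the keys and uniform given its size, and $|I|-1\sim\mathrm{Bin}(L-1,1/C)$. In particular, $\E[L/|I|]\le C$. If the coordinates of each of $z,z'\in\R^L$ sum to zero, then
\[
\E\Big[\sum_{j\in I}z_j\sum_{j\in I}z'_j\ \Big|\ |I|=i\Big]=\frac{i(L-i)}{L(L-1)}\,z\cdot z' .
\]
It follows that
\begin{equation}\label{eq:kernel}
P_0[R_uR_{u'}]=\frac\lambda L\,\kappa(u\cdot u'),\qquad\lambda=\E\frac{L(L-|I|)}{|I|(L-1)}\in[0,C].
\end{equation}

Let $U$ be a subset of the sphere of measure at least $e^{-2s}$, and draw $u,u'$ independently and uniformly from $U$. For any unit vector $z$, concentration on the sphere gives $\pr[|u\cdot z|>t]\le2e^{2s-dt^2/2}$, and hence $\E(u\cdot z)^2\lesssim s/d$. Therefore
\[
\E[u\cdot u']=\|\E u\|^2\lesssim\frac sd,\qquad \E(u\cdot u')^2\lesssim\frac sd,\qquad L\,\pr\Big[|u\cdot u'|>\frac1{\log L}\Big]\le2Le^{-s}\le\frac2d .
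\]
The last estimate uses $\log(DL)\le s\le d/(6\log^2L)$. By Lemma~\ref{lem:corr} and~\eqref{eq:kernel}, $P_0[(\E_uR_u)^2]\le\sigma^2$. Since $f^2\le f$, Cauchy--Schwarz gives
\[
|\E_{u\in U}P_uf-P_0f|\le\sigma\sqrt{P_0f}.
\]
Thus each of the two sets $\{u:\pm(P_uf-P_0f)>\sigma\sqrt{P_0f}\}$ has measure less than $e^{-2s}$. Outside these sets, $|\sqrt{P_uf}-\sqrt{P_0f}|\le\sigma$.
\end{proof}

We now let the query vary, which improves the deviation by a factor of about $\sqrt m$.

\begin{lemma}[A Hidden Matrix]\label{lem:matrix}
Let $f(x,y)\in[0,1]$. Let $F(A)$ be its mean under the head with matrix $A$, and let $F_*=\E_AF(A)$. With probability at least $1-2e^{-s}$ over $A$,
\[
|\sqrt{F(A)}-\sqrt{F_*}|\le7\sigma\sqrt{s/m}.
\]
\end{lemma}
\begin{proof}
It suffices to show that every set $\mathcal A$ of matrices with probability at least $e^{-s}$ satisfies
\begin{equation}\label{eq:set}
\big|\sqrt{\E[F(A)\mid\mathcal A]}-\sqrt{F_*}\big|\le7\sigma\sqrt{s/m}.
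\end{equation}
Indeed, neither tail event can then have probability $e^{-s}$ or more.

Write $A=\beta W/\sqrt D$, where $W$ has independent standard Gaussian entries. For fixed $q$, the vector $z=W^\top\bar q$ has the standard Gaussian density $\nu$ on $\R^d$. Let $\nu_q\le e^s\nu$ be its density conditioned on $\mathcal A$. For an orthonormal basis $e_1,\dots,e_m$ of $\R^m$, the vectors $W^\top e_i$ are independent. Superadditivity of relative entropy with respect to a product measure gives $\sum_i\KL(\nu_{e_i}\|\nu)\le\log(1/\pr[\mathcal A])\le s$. Averaging over a uniformly random basis,
\begin{equation}\label{eq:kl}
\E_q\,\KL(\nu_q\|\nu)\le s/m .
\end{equation}

Fix $q$. The law of the rest of the example depends on $A$ only through $z$, so we can define $X_q(z)=\sqrt{\E[f\mid q,z]}$. Apply Lemma~\ref{lem:direction} conditionally on $\|z\|$, which fixes the temperature and does not affect $P_0$. We obtain a number $x_0\in[0,1]$, depending only on $q$, such that $X_q\in[x_0,x_0+2\sigma]$ outside a set of $\nu$-measure at most $2e^{-2s}$. This set has $\nu_q$-measure at most $2e^{-s}$.

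Let $X$ be $X_q$ clipped to this interval. Clipping changes the $L^2$ norm under either density by at most $\sqrt{2e^{-s}}$. Since $0\le X^2-x_0^2\le4\sigma X$, Cauchy--Schwarz gives
\begin{align*}
\big|\|X\|_{L^2(\nu_q)}^2-\|X\|_{L^2(\nu)}^2\big|
&=\Big|\int(X^2-x_0^2)(\sqrt{\nu_q}-\sqrt\nu)(\sqrt{\nu_q}+\sqrt\nu)\Big|\\
&\le4\sigma\,\|\sqrt{\nu_q}-\sqrt\nu\|_2\,\big(\|X\|_{L^2(\nu_q)}+\|X\|_{L^2(\nu)}\big).
\end{align*}
Using $\|\sqrt{\nu_q}-\sqrt\nu\|_2^2\le\KL(\nu_q\|\nu)$ and undoing the clipping, we get
\[
\big|\|X_q\|_{L^2(\nu_q)}-\|X_q\|_{L^2(\nu)}\big|\le4\sigma\sqrt{\KL(\nu_q\|\nu)}+3e^{-s/2}.
\]
As functions of $q$, the two norms on the left have mean squares $\E[F(A)\mid\mathcal A]$ and $F_*$. By the triangle inequality in $L^2$ and~\eqref{eq:kl}, the left side of~\eqref{eq:set} is at most $4\sigma\sqrt{s/m}+3e^{-s/2}$. Finally, $e^{-s}\le1/(DL)\le\sigma^2s/m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sq}]
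Let $n$ be the parameter of the oracle and $t=7\sigma\sqrt{s/m}$. For small enough $c$, we have $t\le1/(10\sqrt n)$. We first check that $F_*$ is a valid answer to $f$ with probability at least $1-2e^{-s}$. This is trivial if $n<1$. Otherwise, replacing $f$ by $1-f$ if necessary, assume that $F_*\le1/2$. On the event of Lemma~\ref{lem:matrix}, the true mean $F=F(A)$ is at most $2/3$, and
\[
|F-F_*|\le t(2\sqrt F+t)\le\max\{1/n,\sqrt{F(1-F)/n}\}.
\]
Fix the coins of the algorithm and answer each query by its $F_*$. The resulting queries and hypothesis $h$ do not depend on $A$. With probability at least $99/100$ over $A$, all these answers are valid. For the remaining matrices, the oracle may answer truthfully.

Apply Lemma~\ref{lem:direction} to $\one\{h(x)=y\}$, conditionally on $q$ and $\|A^\top q\|$. Together with~\eqref{eq:baseline}, it shows that the accuracy of the fixed hypothesis $h$, averaged over $A$, is at most $1/C+1/\sqrt L+2\sigma+2e^{-2s}$. Since $\sigma^2\le K_1c$, the last two terms sum to at most $1/100$ when $c$ is small. The exceptional matrices contribute at most another $1/100$.
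\end{proof}

\begin{remark}[Softmax Labels Are Predictable]\label{rem:soft}
Fix $q$, let $a=A^\top q$, and suppose that $t=\|a\|>\mu$. The softmax weight outside $J_A$ is at most
\[
\sum_{j\ne J_A}e^{-a\cdot(k_{J_A}-k_j)}=\int_0^\infty te^{-t\gamma}\big(|\Band(\bar a,\gamma)|-1\big)\,d\gamma .
\]
By Lemma~\ref{lem:band}, this has expectation at most $\mu/(t-\mu)$. By Fact~\ref{fact:gauss}(ii), $h_A$ therefore predicts the softmax label with accuracy $0.99$ once $\|A\|$ is a large constant multiple of $\sqrt{\log L}$.
\end{remark}

\section{Learning Attention Heads with Arbitrary Keys}\label{sec:general}

\begin{proof}[Proof of Theorem~\ref{thm:general}(a)]
Consider the convex loss
\[
\Lambda(B)=\log\sum_j\exp(q^\top Bk_j)-\sum_j\omega_j\,q^\top Bk_j .
\]
The identities~\eqref{eq:omega} use only the independence of the values. They give $\E[\omega_j\mid q,k]=\alpha_j(A)$, and hence $\E[\Lambda(B)-\Lambda(A)]=\E\,\KL(\alpha(A)\|\alpha(B))$. By data processing, this bounds the excess log-loss of the softmax head $B$ on the label. The gradient is $\sum_j(\alpha_j(B)-\omega_j)qk_j^\top$, and by~\eqref{eq:omega} its expected squared norm is at most $8R^2L/C$. Run projected stochastic gradient descent on $\{\|B\|\le\beta\}$ for $N$ steps and average the iterates. The standard guarantee for convex losses gives expected excess loss $O(\beta R\sqrt{L/(CN)})$.
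\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}(b)]
Suppose that such a learner exists. We may assume that $c<1\le r$. For large $L$, set
\[
m=1,\qquad d=\lceil L^{c/(4r)}\rceil,\qquad t=\lceil\log^2L\rceil,\qquad\beta=\sqrt t,\qquad R=\sqrt d .
\]
The learner uses at most $d^{2r}L^{1-c}\le N:=\lceil L^{1-c/3}\rceil$ examples. Take an instance of Conjecture~\ref{conj} with $n=2N$ blocks of $\lfloor L/4\rfloor$ rows each. Its hypotheses hold, since $n^2/M=O(L^{-c/3})$ and $t=o(\sqrt d)$.

We turn each block into one example with $q=1$. Draw uniform values and a uniform position $J_0$, and set $y=v_{J_0}$ and $I=\{j:v_j=y\}$. Use the rows of the block as keys, at random distinct positions of $I$. There is enough room except with probability $e^{-\Omega(L)}$. Give all other positions fresh uniform keys from $\{\pm1\}^d$.

If nothing is planted, the keys are independent of the values and the label. As in~\eqref{eq:baseline}, every classifier has accuracy at most $1/2+o(1)$.

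Now suppose that a set $T$ of columns is planted, and condition on $T$. The examples are independent. Given the values and the label, the position $J$ of the planted row is uniform on $I$, just like $J_0$. Up to total variation distance $e^{-\Omega(L)}$, an example can therefore be generated as follows. Choose $J$ uniformly, draw uniform keys, and set $k_J$ to $+1$ on $T$. Then draw independent uniform values and output $y=v_J$.

Let $A$ be the indicator vector of $T$, which has norm $\beta$. Then
\[
\E\sum_{j\ne J}\alpha_j(A)\le L\Big(\frac{1+e^{-2}}2\Big)^t=L^{-\omega(1)}.
\]
Hence our $2N$ examples are within total variation distance $o(1)$ of a sample from a $(\beta,R)$-bounded instance. Run the learner on the first $N$. With probability $9/10-o(1)$, its predictor has excess log-loss at most $1/100$. By Pinsker's inequality, it then gives the wrong label probability at most $0.071+o(1)$ on average. Its more likely label is thus wrong with probability at most $0.15$.

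Declare the matrix planted if this classifier has accuracy at least $0.7$ on the other $N$ examples. The two error probabilities sum to at most $1/10+o(1)$, contradicting Conjecture~\ref{conj}.
\end{proof}

\section{Conclusion}

The nearly length-independent sample complexity of attention is out of reach for efficient SQ algorithms, already for one head with Gaussian inputs and noiseless labels. The additional cost is $\widetilde\Theta(DL/C)$ sequences. Under a planted clique conjecture, the exponent of $L$ is optimal for all polynomial-time algorithms when the keys are arbitrary. The cause is the one identified in~\cite{DDKWZ23} for biased halfspaces, with the unselected tokens supplying the noise.

Several questions remain. Our algorithms use values that are observed and independent of the keys, and it would be useful to match the lower bound with an unknown value map. The additive bound of Theorem~\ref{thm:main} is proved only for hard heads, and we made no attempt to optimize its logarithmic factors. Finally, our reduction uses non-Gaussian keys and does not recover the factor $D$.

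\appendix
\section*{Appendix}

\paragraph{Organization.}
Appendix~\ref{app:facts} proves the Gaussian estimates of Section~\ref{ssec:prelims}. Appendix~\ref{app:info} determines the sample complexity when computation is unrestricted.

\section{Proof of Fact~\ref{fact:gauss}}\label{app:facts}

Write $\|\Gamma^\top q\|^2=\sum_i\lambda_ig_i^2$, where the $g_i$ are independent standard Gaussians, $\lambda_i\ge0$, and $\sum_i\lambda_i=1$. By Jensen's inequality, $\E\exp(\|\Gamma^\top q\|^2/4)\le\E\exp(g_1^2/4)=\sqrt2$. This proves (i), whose other two cases have equal weights $\lambda_i$. For (ii),
\[
\pr[\|\Gamma^\top q\|\le t]\le\sqrt e\;\E\exp\Big(-\frac{\|\Gamma^\top q\|^2}{2t^2}\Big)=\sqrt e\prod_i(1+\lambda_i/t^2)^{-1/2}\le\sqrt e\,(1+1/t^2)^{-1/2}\le2t .
\]
For (iii), fix a unit matrix $\Gamma$ and let $Z=\max_j|q^\top\Gamma k_j|$. If $Z>t$, then either $\|\Gamma^\top q\|>\sqrt t$ or one of $L$ standard Gaussians exceeds $\sqrt t$ in absolute value. Thus $\pr[Z>t]\le4Le^{-t/4}$, and
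\[
\ip\Gamma{\E[\one_{\mathcal F}\,q(k_J-k_{J'})^\top]}\le2\,\E[\one_{\mathcal F}Z]\le2\int_0^\infty\min\{\xi,4Le^{-t/4}\}\,dt\lesssim\xi\log(2L/\xi).
\]
Taking the supremum over $\Gamma$ completes the proof. \qed

\section{Information-Theoretic Sample Complexity}\label{app:info}

\begin{proposition}\label{prop:info}
The problem of Definition~\ref{def:problem} can be solved with probability $9/10$ from $O((D/\eps)\log(DL/\eps))$ examples. Let $\ell$ be as in Section~\ref{sec:alg}. If $D$ exceeds an absolute constant and $\eps\ell^2\le1/2$, then $\Omega(D/(\eps\ell^6))$ examples are necessary.
\end{proposition}
\begin{proof}
On $N$ inputs, the outputs of $h_B$ are determined by the signs of at most $NL^2$ linear functions of $B$. There are $(O(NL^2))^D$ such sign patterns. By the usual double-sampling argument, with probability $9/10$ every head consistent with the sample has error $O(D\log(NL)/N)$.

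For the lower bound, let $A,B$ be unit matrices with $\eps\le\|A-B\|\le\sqrt2$. Lemma~\ref{lem:progress} gives
\[
c_0\|A-B\|^2\le\ip{G(B)^\perp}{A-B}\le\|G(B)\|\,\|A-B\| .
\]
By Fact~\ref{fact:gauss}(iii), $\|G(B)\|\lesssim\ell\max\{\pr[J_A\ne J_B],e^{-\ell}\}$. Hence
\[
\pr[h_A\ne h_B]\ge\tfrac12\pr[J_A\ne J_B]\gtrsim\|A-B\|/\ell .
\]
Put $\rho=\eps\ell^2$ and fix a unit matrix $A_0$. By a volume argument, there are $2^{\Omega(D)}$ unit matrices within distance $\rho$ of $A_0$ and at mutual distance at least $\rho/4$. Any two of their heads disagree with probability more than $2\eps$. A successful learner therefore identifies a uniformly random member $A$ of this family.

By Lemma~\ref{lem:close}, $y\ne h_{A_0}(x)$ with probability $O(\rho\ell^3)$. The conditional entropy of a label given its input is thus $O(\rho\ell^4)$. The inputs are independent of $A$, so the mutual information between $A$ and $N$ examples is $O(N\eps\ell^6)$. Fano's inequality gives $N\gtrsim D/(\eps\ell^6)$.
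\end{proof}

\end{document}
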